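# A SHORT PROOF THAT GRAMMARS CAN BE APPROACHED FROM POSITIVE DATA

Claude

*Autonomous unpublished manuscript*

## Abstract

Feldman, Gips, Horning and Reder showed that every admissible class of grammars can be approached from positive examples alone. We prove this with a one-line inference device: list each grammar infinitely often, compare the $i$-th entry with the sample on the first $i$ strings, and guess the last entry that passes. The argument has no cases, counts no strings and never compares one grammar with another. It also shows that the guessed languages converge to the target. A refinement makes every guess compatible with the sample and infinitely many guesses correct. Finally, we give a short proof of the same authors' theorem on learning the best grammar when that grammar is unique, and show that the theorem can fail when there is a tie.

## 1. Preliminaries

### 1a. Introduction

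A learner who sees only correct sentences is never told that a guess is too broad. The strings

$$ab,\quad aabb,\quad aaabbb,\quad\ldots$$

are explained by the rules $X\to ab\mid aXb$. They are also explained by a grammar for all strings, and no further example will refute that grammar. Gold [67] showed that such data do not, in general, allow a learner to settle on a correct grammar.

The report of Feldman, Gips, Horning and Reder [69], cited below as [FGHR 69], shows what can still be achieved. For any admissible class there is a device which eventually abandons each wrong grammar. This is its Theorem 3b8, which we take as the main theorem and prove in Section 2a. That proof needs only the definitions of Section 1b. Section 2b gives a refinement, and Section 3 treats the report's other inference theorem, 3c4.

The result has several later relatives. Feldman [72] added the requirement that one correct grammar be guessed infinitely often. Convergence of the guessed languages was studied by Wharton [74] and by Fulk and Jain [94]. The partial learning of Osherson, Stob and Weinstein [86] asks that exactly one index, a correct one, be guessed infinitely often. The usual proof there allows an index its $n$-th appearance once it has matched the data to depth $n$. Gao, Stephan and Zilles [15] combine partial learning with approximation. They observe, as we shall, that eventual correctness on each finite set disposes of every wrong index. Kleinberg and Mullainathan [24] choose the last of the first $t$ languages which contains the sample and is included in all earlier languages that do so. Kleinberg and Wei [25] modify this choice, without regard to computability, so that it is correct infinitely often.

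We borrow the growing depth of agreement from partial learning, and the choice of the last survivor from Kleinberg and Mullainathan. The conclusions of Section 2 are not claimed as new; the contribution is the device and its proof. The works before 2000 other than [FGHR 69] are described from memory, and [Gao, Stephan and Zilles 15] from excerpts, so our comparisons with them are subject to that limitation.

### 1b. Definitions, Notation

Fix an effective list $w_1,w_2,\ldots$ of all nonempty strings over the terminal alphabet. For sets of strings $U,V$ we write

$$U\equiv_n V$$

if they have the same members among $w_1,\ldots,w_n$. The relation $\equiv_0$ always holds. The language of a grammar $G$ is $L(G)$.

**Def 1b1** A nonempty class $C$ of grammars is *admissible* if it can be effectively enumerated and the relation $y\in L(G)$ is decidable for $G\in C$.

We fix an effective list $G_0,G_1,\ldots$ of $C$ in which **every grammar occurs infinitely often**. To obtain one from any enumeration, write down its first member, then its first two, then its first three, and so on.

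**Def 1b2** A *positive information sequence* for $L$ lists all members of $L$ and nothing else, in any order and with any repetitions. The *sample* $S_t$ is the set of its first $t$ entries. If the sequence ends, the sample stays constant thereafter. A *device* computes at each time $t$ a guess $A_t\in C$ from $t$ and the data received.

**Def 1b3** A device *approaches* $L$ if, on every positive information sequence for $L$, each $H\in C$ with $L(H)\ne L$ is guessed only finitely often.

This joins the two conditions of [FGHR 69]: approach from above, where $L\subsetneq L(H)$, and approach from below, where $L-L(H)\neq\emptyset$.

## 2. Grammatical Inference

### 2a. Approaching a Language

**Theorem 2a1** For every admissible class $C$ there is a device which approaches $L(G)$ for every $G\in C$. Moreover, on every positive information sequence for $L(G)$ and for every string $y$,

$$y\in L(A_t)\iff y\in L(G)\qquad\text{for all sufficiently large }t.\tag{1}$$

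**Proof** The device is:

> At time $t$, guess $G_i$ for the greatest $i\le t$ such that $L(G_i)\equiv_i S_t$.

This takes finitely many membership tests, and $i=0$ always qualifies.

Let $j$ be any position with $G_j=G$. Once $t\ge j$ and the members of $L(G)$ among $w_1,\ldots,w_j$ have all appeared, $j$ qualifies. From then on the chosen $i$ is at least $j$, so

$$L(A_t)\equiv_j S_t\equiv_j L(G).$$

Since $j$ can be taken arbitrarily large, (1) holds. A wrong grammar is wrong about some string $y$, so by (1) it is guessed only finitely often. ∎

The theorem contains Theorem 3b8 of [FGHR 69]. It does not need that report's assumptions that the grammars be reduced and context-free and that repetitions be bounded. Like the original device, ours reads the time $t$. For infinite languages the bound $t$ can be replaced by the size of $S_t$, with the same proof, and the guess then depends on the sample alone.

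Conclusion (1) is stronger than approachability. If $C$ is infinite, a device could meet the letter of Def 1b3 by ignoring the data and never repeating a guess. Statement (1) shows that our guesses really do converge to the target.

It may help to list what has been removed. The original proof sets finite languages aside. It collects the grammars whose languages contain the sample, with a further search if there are none yet. It counts their strings up to the length of the longest example and minimizes this count. It then gives one argument for grammars that are too broad and another for grammars that omit a string. None of these steps occurs above.

The later methods also carry more apparatus. The partial learner must record and schedule the appearances that each index has earned. The argument of Gao, Stephan and Zilles passes through two learners. The choice of Kleinberg and Mullainathan tests inclusions between candidates. These are undecidable for context-free grammars, so an effective version must approximate them. Here each entry faces one finite test, fixed by its position, and the repetitions in the list do the bookkeeping.

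### 2b. Compatible and Correct Guesses

The original device has a property not mentioned in its theorem: each guess generates the whole sample. We can have this too, together with the stronger requirement of [Feldman 72]. The extra idea is that of the non-deficiency stages of Dekker [54].

**Theorem 2b1** For every admissible class $C$ there is a device with the following properties. Let $L$ be the language of a grammar in $C$, and let $G_g$ be the first grammar in the list which generates it. Then on every positive information sequence for $L$:

a) $S_t\subseteq L(A_t)$ for all $t$;

b) statement (1) holds with $G=G_g$;

c) $G_g$ is guessed infinitely often, and no other grammar is;

d) if $L$ is finite, then $A_t=G_g$ for all large $t$.

**Proof** Say that $H$ *fits to depth $n$* at time $t$ if $S_t\subseteq L(H)$ and $L(H)\equiv_n S_t$. Let $h_t$ be the greatest $n\le t$ with $S_{t-1}\equiv_n S_t$, where $S_0=\emptyset$. Let $n_t$ be the greatest $i\le h_t$ such that $G_i$ fits to depth $i$, or $0$ if there is none.

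The device guesses the first grammar in the list which fits to depth $n_t$. There is one, since $G_{n_t}$ fits if $n_t>0$ and $G_g$ fits if $n_t=0$. This gives (a).

For each $n$ we eventually have $S_{t-1}\equiv_n L\equiv_n S_t$, so $h_t\to\infty$. If $G_j=G_g$, then $G_j$ fits to depth $j$ at all large times, so $n_t\to\infty$. Since $L(A_t)\equiv_{n_t}S_t$, (b) follows.

Call $t$ *safe* if $S_t\equiv_{h_t}L$. We claim that there is a safe time after any given time $s$. If $S_s=L$, all later times are safe. Otherwise let $w_k$ be the first string of $L-S_s$, and let $t>s$ be the time of its first appearance. Then $S_t\equiv_k L$ and $h_t<k$, so $t$ is safe.

At a safe time $G_g$ fits to depth $n_t\le h_t$, so the guess is among $G_0,\ldots,G_g$. The grammars before $G_g$ are wrong, and by (b) they are eventually abandoned. Thus $A_t=G_g$ at all large safe times. This proves (d) and the first half of (c). Finally, a wrong grammar is guessed finitely often by (b). Any other grammar for $L$ fits exactly when $G_g$ does, and so is never guessed. ∎

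## 3. Learning Good Grammars

### 3a. The Best Grammar

We turn to Theorem 3c4 of [FGHR 69]. The information sequence is now *complete*: every string occurs, marked as a member or a non-member of $L$. A grammar is *compatible* with a sample if it agrees with all the marks.

The grammars are reduced and context-free, over a fixed finite alphabet, and each production has a nonnegative cost. The standard cost is $\log_2 k$, where $k$ is the number of productions with the same left side. A derivation costs the sum of its steps, and a string costs the average over its leftmost derivations. Let $\eta(S,G)$ be the total cost of the positive strings of $S$ divided by their total length, or $0$ if there are none. Let $\mu(G)$ be the cost of deriving $G$ itself from a grammar-grammar. The measure to be minimized is

$$\gamma(S,G)=\alpha\,\eta(S,G)+\beta\,\mu(G).$$

We take the costs and weights to be computable, with $\alpha\ge0$ and $\beta>0$. The original proof also needs $\beta>0$.

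The only fact we use about $\mu$ is that finitely many grammars lie below any bound. The grammar-grammars listed in [FGHR 69, Section 2b] all have this property. Each rule costs at least one bit, and naming one of $n$ variables costs $\log_2 n$ bits. Right sides either have length at most three or cost at least one bit per symbol.

**Def 3a1** A complete sequence for $L$ is *stable* if $c(H)=\lim_t\gamma(S_t,H)$ exists and is finite for every $H\in C$ generating $L$. Such an $H$ is *best* if $c(H)$ is least.

**Theorem 3a2** Let $C$ be admissible, with only finitely many grammars below any bound on $\mu$. There is a device which, on every stable sequence for a language of $C$, eventually guesses only best grammars. If the best grammar is unique, the device identifies it in the limit.

**Proof** At time $t$, compute a rational within $1/t$ of $\gamma(S_t,G_i)$ for each compatible $G_i$ with $i\le t$. Guess a grammar with the least such value, or $G_0$ if none is compatible. For any $G\in C$ generating $L$ and all large $t$,

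$$\beta\,\mu(A_t)\le\gamma(S_t,A_t)\le\gamma(S_t,G)+2/t.\tag{2}$$

The right side is bounded, so only finitely many grammars are ever guessed. Hence from some time on each guess is a grammar $H$ which is guessed infinitely often. Such an $H$ is compatible with arbitrarily late samples, so it generates $L$. Taking limits in (2) along the times when $A_t=H$ gives $c(H)\le c(G)$. Thus $H$ is best. ∎

### 3b. The Effect of Ties

Theorem 3c4 asserts convergence to a single best grammar without assuming uniqueness. Its proof, however, eliminates only those correct grammars whose limit is strictly larger. The following example shows that no device can supply the missing case.

**Example 3b1** Use the standard costs and any $\alpha>0$. Let $G$ have the rules

$$X\to aZ_1\mid bZ_2,\qquad Z_1\to a\mid aZ_1,$$
$$Z_2\to b\mid bZ_2\mid bZ_3,\qquad Z_3\to b\mid bZ_2\mid bZ_3.$$

Let $H$ be $G$ with $a$ and $b$ interchanged, and let $C=\{G,H\}$. Then no device, computable or not, converges to a best grammar on every stable sequence.

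**Proof** Both grammars generate $L=\{a^n,b^n:n\ge2\}$, and $\mu(G)=\mu(H)$ by symmetry. Put $\lambda=\log_2 3$. In $G$ the string $a^n$ costs $n$, and $b^n$ costs $1+\lambda(n-1)$.

We present each kind of positive string in order of length. Let $p$ and $q$ count the $a$-strings and $b$-strings shown so far. If $p,q\to\infty$ and $p/q\to r$, then summing the costs gives

$$\eta(S_t,G)\to\frac{r^2+\lambda}{r^2+1},\qquad \eta(S_t,H)\to\frac{\lambda r^2+1}{r^2+1}.$$

A complete sequence of this kind is therefore stable. Its only best grammar is $G$ if $r>1$, and $H$ if $r<1$.

For $1/2\le r\le2$, an *$r$-round* presents the first unseen non-member of $L$. It then presents the next $a$-string if $p\le rq$, and the next $b$-string otherwise. During a run of $r$-rounds, $|p-rq|$ never exceeds the larger of $2$ and its starting value. So an endless run, begun from any point, gives a complete sequence with $p,q\to\infty$ and $p/q\to r$.

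Suppose a device $D$ succeeds on every stable sequence. For $k=2,3,\ldots$ put $r_k=1+(-1)^k/k$. At stage $k$, play one or more $r_k$-rounds until

- $q\ge k$ and $|p/q-r_k|\le 1/k$, and
- $D$ guesses $G$ if $k$ is even, and $H$ if $k$ is odd.

Each stage ends, since otherwise $D$ would fail on a stable sequence.

Stage $k+1$ begins with $q=q_0\ge k$ and $|p-r_{k+1}q|\le 3q_0/k$. This bound exceeds $2$, so it holds throughout the stage. Hence $|p/q-r_{k+1}|\le3/k$ throughout the stage. The whole sequence is thus complete with $p,q\to\infty$ and $p/q\to1$, and so it is stable. But $D$ changes its guess infinitely often on it, a contradiction. ∎
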